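# Dimension-Free Online Newton for Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

One pass of averaged stochastic gradient descent attains the minimax rates of kernel least-squares regression. Dieuleveut and Bach (2016) suggested that the online Newton recursion of Bach and Moulines (2013) should do the same for logistic regression. We prove that it does. For every distribution whose features have norm at most $R$ in a Hilbert space, and every constant step size with $\gamma R^2\log n\le c$, the averaged iterate $w_n$ satisfies
$$\mathbb E\,\mathcal E(w_n)\le\inf_\theta\big\{(1+\varepsilon)\mathcal E(\theta)+C\lambda\|\theta\|^2\big\}+C\,\frac{\mathrm{df}(\lambda)+1}{n},\qquad\lambda=\frac1{\gamma n}.$$
Here $\mathcal E$ is the logistic risk in excess of the Bayes risk, $\mathrm{df}$ counts the degrees of freedom of the Fisher operator, and $c,C$ depend only on $\varepsilon$. The bound requires no kurtosis condition, no lower bound on the curvature and no bound on the log-odds. Together with a refined bias term, it gives the minimax rate $n^{-2\alpha r/(2\alpha r+1)}$, without logarithmic factors, for capacity exponent $\alpha>1$ and source exponent $\frac{\alpha-1}{2\alpha}<r\le1$. The main step compresses the algorithm's predictions with a perceptron, which limits how strongly its Hessians can depend on the label noise.

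## 1 Introduction

A basic goal of stochastic approximation is to match the accuracy of a batch estimator while using each observation once. In a reproducing kernel Hilbert space, such a guarantee can involve neither the dimension nor the smallest eigenvalue of the Hessian.

For least squares the goal has been reached. Bach and Moulines [4] showed that averaged stochastic gradient descent (SGD) with a constant step has excess risk $O(1/n)$ without strong convexity. Dieuleveut and Bach [8] extended the analysis to kernels and obtained minimax rates. The step size acts as a ridge parameter $\lambda=1/(\gamma n)$, and rough targets require large steps.

For the logistic loss, large steps bias averaged SGD [4]. Analyses of one-pass kernel methods with general convex losses, such as [19], give rates no faster than $n^{-1/2}$ for noisy labels. The faster rates of [3, 10, 14, 15] rely on local or global strong convexity of the risk. Chen, Ding and Fang [7] assume a strongly convex loss and use a fourth-moment constant that is at least the dimension. Optimal nonparametric rates are available for batch methods, namely regularized empirical risk minimization [16] and its iterated version [5], when the minimizer lies in the Hilbert space.

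The online Newton recursion of [4] is designed to remove the bias of SGD at about twice its cost per step. With $f_k$ the loss on the $k$th observation, it linearizes the gradient around the running average:
$$\theta_k=\theta_{k-1}-\gamma\big[\nabla f_k(w_{k-1})+\nabla^2f_k(w_{k-1})(\theta_{k-1}-w_{k-1})\big],\qquad w_k=\frac1{k+1}\sum_{j=0}^k\theta_j.\tag{1}$$

Bach and Moulines found (1) to be their best method in practice, but proved a guarantee only for a two-stage variant. That guarantee is of order $\kappa^{3/2}\rho^3d(1+R\|\theta_*\|)^4/n$, where $\theta_*$ is the minimizer, $d$ the dimension, $\kappa$ a kurtosis and $\rho$ an inverse curvature. They observed that (1) still works when $d$ and $\kappa$ make this bound vacuous, and called for an analysis in terms of degrees of freedom. In their conclusion, Dieuleveut and Bach [8] suggested that online Newton should carry their optimal rates over to logistic regression. The question is therefore: *does (1) obey the least-squares risk bound in infinite dimensions, assuming only that the features are bounded?*

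The obstacle is the Hessian term in (1). It is a second source of noise, and it does not vanish as $k$ grows. To bound its effect by the degrees of freedom, one must show that it does not concentrate on the few observations of high leverage. For least squares this follows from a covariance calculation, because the Hessians do not depend on the labels. In (1) they depend on all earlier labels through $w_{k-1}$, and they can be exponentially small.

The paper makes three contributions.

1. We show that the Hessian term is bounded, up to a remainder whose total square is controlled by the cumulative risk and the size of the iterates (Proposition 2.2). The proof uses information theory in place of the covariance calculation.

2. We prove a distribution-free oracle inequality for the unmodified recursion (Theorem 3.1). It needs $n\gtrsim R^2\log n/\lambda$. By comparison, the localization condition behind the batch bound of [16] is $n\gtrsim R^2\,\mathrm{df}(\lambda)/\lambda$ in the worst case.

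3. We deduce the minimax rates for general kernels, including targets that lie outside the Hilbert space and have unbounded log-odds (Theorem 3.2).

## 2 Online Newton with a Fixed Step Size $\gamma$

**Notation.** Let $\mathcal H$ be a separable Hilbert space. We write $\sigma(m)=1/(1+e^{-m})$, $v(p)=p(1-p)$, and $\mathrm{kl}(p,q)$ for the Kullback–Leibler divergence between Bernoulli laws. For an observation $(x,y)\in\mathcal H\times\{0,1\}$, let $p(x)=\mathbb P(y=1\mid x)$, and let $\eta(x)=\sigma^{-1}(p(x))\in[-\infty,\infty]$ be the log-odds. The excess risk, the Fisher operator and the degrees of freedom are
$$\mathcal E(w)=\mathbb E_x\,\mathrm{kl}\big(p(x),\sigma(\langle x,w\rangle)\big),\quad H=\mathbb E[v(p(x))\,x\otimes x],\quad\mathrm{df}(\lambda)=\operatorname{tr}H(H+\lambda)^{-1}.$$
Conditional expectation given the first $k$ observations is $\mathbb E_k$.

**Assumption 1.** The observations $(x_k,y_k)$, $k\le n$, are i.i.d. with $\|x_k\|\le R$. Also $n\ge3$ and $\theta_0=0$.

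In this section and in the proofs we take $R=1$. The substitution $(x,\theta,\gamma)\mapsto(x/R,R\theta,\gamma R^2)$ gives the general case.

**Basic structure of the recursion.** Let $u_k=\theta_k-w_k$, and set
$$m_k=\langle x_k,w_{k-1}\rangle,\quad a_k=\langle x_k,u_{k-1}\rangle,\quad q_k=\sigma(m_k),\quad h_k=v(q_k),\quad p_k=p(x_k).$$
We call $m_k$ the margin. For the logistic loss, (1) reads $\theta_k=\theta_{k-1}-\gamma g_kx_k$ with $g_k=q_k-y_k+h_ka_k$. Hence
$$u_k=\frac k{k+1}(u_{k-1}-\gamma g_kx_k),\qquad w_k-w_{k-1}=\frac{u_k}k=\frac{\theta_k-w_{k-1}}{k+1}.\tag{2}$$
Define a martingale and a perturbed ridge objective by
$$M_k=\sum_{j\le k}\big(g_jx_j-\mathbb E_{j-1}[g_jx_j]\big),\qquad F_k(w)=k\,\mathcal E(w)+\langle M_k,w\rangle+\frac{\|w\|^2}{2\gamma}.$$

**Proposition 2.1 (Pathwise bounds and gradient form).** *Let $\gamma\log n\le1/4$.*

1. *We have $\|u_k\|\le\gamma k/2$ for all $k\le n$, and $\sum_{k\le n}h_ka_k^2/k^2\le1$.*
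2. *There are adapted scalars $\tau_j$ with $|\tau_j|\le2h_ja_j^2/j$ such that, with $B_k=\sum_{j\le k}\mathbb E_{j-1}[\tau_jx_j]$,*
$$w_k=w_{k-1}-\frac\gamma{k+1}\big(\nabla F_k(w_{k-1})+B_k\big).\tag{3}$$

Thus the average takes one inexact gradient step on each $F_k$. The telescoping behind (3) is the mechanism of gradient transport [1] and ROOT-SGD [15], and (3) is a perturbed Halpern iteration [11].

**Size of the Newton correction.** Both $M_k$ and $B_k$ involve $a_k$, whose pathwise bound grows linearly in $k$. To do better, put $e_k=\mathbb E\,\mathcal E(w_k)$ and
$$W=1+\sum_{k=0}^{n-1}e_k+\log n\sum_{k=1}^n\frac{\mathbb E\|\theta_k\|^2}{k+1}.\tag{4}$$
This quantity is finite by Proposition 2.1.

**Proposition 2.2 (Bounded approximation of the correction).** *There are absolute constants $c,C>0$ with the following property. If $\gamma\log n\le c$, then there exist random variables $b_1,\dots,b_n$ such that*
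$$|b_k|\le1,\qquad\mathbb E\,b_k^4\le C\gamma^2,\qquad\mathbb E\sum_{k=1}^nh_k(a_k-b_k)^2\le CW.$$

The proof, in Appendix B, describes all $n$ margins to within one unit by a message of entropy $O(W)$. Once this message and the features are revealed, every $h_k$ is known in advance up to a constant factor, and a least-squares argument applies. Revealing the message biases the labels, but the total bias is limited by its entropy.

Several ingredients have earlier sources. Zhang [20] derived sup-norm covers from mistake bounds, and Cavallanti et al. [6] used a shrinking perceptron to track a moving target. Russo and Zou [17] bounded adaptive bias by mutual information. Energy inequalities for least-mean-squares updates appear in [12].

## 3 Bounding the Risk and Choosing the Step Size $\gamma$

**An oracle inequality.** For a comparator $\theta\in\mathcal H$, define
$$\mathrm{bias}_\lambda(\theta)=\min\Big\{\lambda\|\theta\|^2,\ \ (1+R\|\theta\|)\,\lambda^2\langle\theta,(H+\lambda)^{-1}\theta\rangle+\frac{R^2\|\theta\|^2\log n}n\Big\}.\tag{5}$$
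The second expression contains the ridge bias used in [16], and improves on the first for smooth comparators.

**Theorem 3.1 (Distribution-free risk bound).** *For every $\varepsilon\in(0,1]$ there are $c,C>0$, depending only on $\varepsilon$, such that the following holds. Under Assumption 1, let $\gamma R^2\log n\le c$ and $\lambda=1/(\gamma n)$. Then for every $\theta\in\mathcal H$,*
$$\mathbb E\,\mathcal E(w_n)\le(1+\varepsilon)\,\mathcal E(\theta)+C\Big(\mathrm{bias}_\lambda(\theta)+\frac{\mathrm{df}(\lambda)+1}n\Big).\tag{6}$$

The proof is in Appendix C. The bounded part of the noise costs $\mathrm{df}(\lambda)/n$, and the rest costs $\gamma W/n$. In turn, $W$ is at most of order $n\log n$ times the bound being proved. The condition on $\gamma$ lets us absorb this term.

In a well-specified model of dimension $d$, the choice $\gamma=c/(R^2\log n)$ gives
$$\mathbb E\,\mathcal E(w_n)\le C\,\frac{d+R^2\|\theta_*\|^2\log n}n$$
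with an absolute constant, so neither $\kappa$ nor $\rho$ appears. The theorem also applies when no minimizer exists. For noiseless labels, for instance, $H=0$ and the degrees of freedom vanish.

**Optimal choice of $\gamma$.** Let $\Sigma=\mathbb E[x\otimes x]$ have positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $\varphi_i$. For $\alpha>1$, $r>0$ and $L\ge1$, let $\mathcal P(\alpha,r,L)$ consist of the distributions with $\|x\|\le1$ and
$$\mu_i\le L\,i^{-\alpha},\qquad\eta(x)=\sum_i\eta_i\frac{\langle\varphi_i,x\rangle}{\sqrt{\mu_i}}\ \text{ in }L^2,\qquad\sum_i\eta_i^2\mu_i^{-2r}\le L.$$
These are the capacity and source conditions of [8], imposed on the log-odds.

**Theorem 3.2 (Minimax rates).** *The following hold for all sufficiently large $n$, with constants depending only on $\alpha,r,L$.*

1. *If $\frac{\alpha-1}{2\alpha}<r\le1$ and $\gamma=n^{-1+\alpha/(2\alpha r+1)}$, then*
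$$\sup_{\mathcal P(\alpha,r,L)}\mathbb E\,\mathcal E(w_n)\le C\,n^{-2\alpha r/(2\alpha r+1)}.$$
*No estimator of $p(\cdot)$ has a worst-case excess risk of smaller order on this class.*
2. *If $r\le\frac{\alpha-1}{2\alpha}$ and $\gamma=c/\log n$, the supremum is at most $C(\log n/n)^{2r}$.*

Part 1 has the same step size and rate as the least-squares result of [8]. Part 2 matches their rate for rougher targets up to the logarithm.

**Remark 1 (Scope of the results).** The bounds hold in expectation. A given step size covers all horizons $n\le\exp(c/(\gamma R^2))$, and we make no claim beyond that range. Risk is measured against the Bayes predictor. If $\inf_\theta\mathcal E(\theta)>0$, then (6) retains the factor $1+\varepsilon$. The bounds of [4, 16] have no such factor under their additional assumptions. Without further assumptions, the lower bound of [13] obstructs fast rates with leading constant one for norm-bounded linear predictors.

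## 4 Conclusion and Future Directions

With a constant step of order at most $1/(R^2\log n)$, online Newton for logistic regression satisfies the bias–variance bound familiar from averaged least squares, for every bounded feature distribution. This gives the optimal one-pass kernel rates anticipated in [8].

**Future directions.** It remains open whether (6) holds with $\gamma R^2$ equal to an absolute constant for all $n$. High-probability bounds and the multiclass loss are also left open. The latter would need a substitute for the one-dimensional convex potential in Step 5 of Appendix B.2.

## References

[1] S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, N. Le Roux. Reducing the variance in online optimization by transporting past gradients. NeurIPS, 2019.

[2] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

[3] F. Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *JMLR*, 2014.

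[4] F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.

[5] G. Beugnot, J. Mairal, A. Rudi. Beyond Tikhonov: faster learning with self-concordant losses via iterative regularization. NeurIPS, 2021.

[6] G. Cavallanti, N. Cesa-Bianchi, C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 2007.

[7] Q. Chen, S. Ding, C. Fang. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951, 2026.

[8] A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*, 2016.

[9] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

[10] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.

[11] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the AMS*, 1967.

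[12] B. Hassibi, A. Sayed, T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 1996.

[13] E. Hazan, T. Koren, K. Levy. Logistic regression: tight bounds for stochastic and online optimization. COLT, 2014.

[14] L. Jiang, A. Pananjady. Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

[15] C. J. Li, W. Mou, M. Wainwright, M. Jordan. ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. COLT, 2022.

[16] U. Marteau-Ferey, D. Ostrovskii, F. Bach, A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. COLT, 2019.

[17] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

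[19] Y. Ying, D.-X. Zhou. Unregularized online learning algorithms with general loss functions. *Applied and Computational Harmonic Analysis*, 2017.

[20] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

## A Auxiliary Inequalities

**Summary of Appendix A.** We record a martingale tail bound and some scalar estimates. In the appendices, $C$ denotes an absolute constant that may change between occurrences, unless stated otherwise.

**Freedman's inequality [9].** Let $S$ be a sum of martingale differences bounded in absolute value by $b$, whose conditional variances sum to at most $V$ almost surely. Then
$$\mathbb P(|S|>t)\le2\exp\Big(-\frac{t^2}{2V+2bt/3}\Big).$$

Let $D(p,q)^2=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$. The Hellinger distance $D$ is a metric, and $D(p,q)^2\le\mathrm{kl}(p,q)$ [18, Section 2.4].

**Lemma A.1 (Bernoulli estimates).** *For $p,q\in[0,1]$ and $D=D(p,q)$:*

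*(a) $|v(p)-v(q)|\le|p-q|\le D$, $\ v(p)\le2v(q)+2D^2$, and $|p-q|\le2\sqrt{v(q)}\,D+D^2$.*

*Now let $q=\sigma(m)$, $\eta=\sigma^{-1}(p)$ and $K=\mathrm{kl}(p,q)$.*

*(b) If $|m-\eta|\le3$, then $(p-q)^2\le Cv(q)K$. If $|m-\eta|>1$, then $v(q)\le8K$ and $|p-q|\le5K$.*

*(c) If $|z|\le\delta$ and $K'=\mathrm{kl}(p,\sigma(m'))$, then $v(p)\,|z|\,|m-m'|\le2\delta(K+K')+v(p)z^2/\delta$.*

*Proof.* (a) Write $p=\sin^2s$ and $q=\sin^2t$ with $s,t\in[0,\pi/2]$. Then $|\sin(s-t)|\le D$, and
$$p-q=\sin(s+t)\sin(s-t),\qquad\sqrt{v(p)}-\sqrt{v(q)}=\cos(s+t)\sin(s-t).$$
Also $\sin(s+t)\le\sin2t+|\sin(s-t)|\le2\sqrt{v(q)}+D$, and $v$ is 1-Lipschitz. These facts give (a).

(b) Since $|\sigma''|\le\sigma'$, the function $\sigma'$ changes by a factor of at most $e^t$ over a distance $t$. For $p\in(0,1)$ and $t=|m-\eta|$, integrating twice as in [2] gives
$$K\ge v(p)(e^{-t}+t-1)\ge v(p)\frac{t^2}{2+t}.\tag{7}$$
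If $t\le3$, then $|p-q|\le e^3v(q)t$ and $K\ge e^{-3}v(q)t^2/5$, which proves the first claim. If $t>1$, then $v(p)\le3K$, and this also holds for $p\in\{0,1\}$. Now apply (a) with $p$ and $q$ exchanged.

(c) We may assume $p\in(0,1)$. With $f=t^2/(2+t)$ we have $t\le f+\sqrt{2f}$, so $|z|t\le2\delta f+z^2/(2\delta)$. Multiply by $v(p)$, use (7), and add the same inequality for $m'$. ∎

## B Proofs of Section 2

**Summary of Appendix B.** Appendix B.1 derives the gradient form of the recursion. Appendix B.2 constructs the variables $b_k$ from a linear reference recursion in an enlarged filtration.

### B.1 Proof of Proposition 2.1

**Step 1: Pathwise bounds.** The operator $I-\gamma h_kx_k\otimes x_k$ is a contraction, and $|q_k-y_k|\le1$. Thus (2) gives $\|u_k\|\le\frac k{k+1}(\|u_{k-1}\|+\gamma)$, and induction yields $\|u_k\|\le\gamma k/2$. Next,
$$\|u_k\|^2\le\|u_{k-1}\|^2-2\gamma g_ka_k+\gamma^2g_k^2\le\|u_{k-1}\|^2-\gamma h_ka_k^2+2\gamma|a_k|+2\gamma^2.$$
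Since $|a_k|\le\gamma(k-1)/2$, it follows that
$$h_ka_k^2\le\frac{\|u_{k-1}\|^2-\|u_k\|^2}\gamma+\gamma(k+1).$$
Divide by $k^2$ and sum. The differences contribute at most zero, because $u_0=0$ and the weights decrease. The remaining terms total at most $4\gamma\log n\le1$.

**Step 2: Telescoping.** Put $\tau_1=0$. For $k\ge2$, put
$$\tau_k=h_ka_k-(k-1)\big[\sigma(\langle x_k,w_{k-1}\rangle)-\sigma(\langle x_k,w_{k-2}\rangle)\big].$$
By (2), the two arguments of $\sigma$ differ by $a_k/(k-1)$, which is at most $\gamma/2$ in absolute value. Taylor's formula gives $|\tau_k|\le e^{\gamma/2}h_ka_k^2/(2(k-1))\le2h_ka_k^2/k$. Moreover,
$$\mathbb E_{k-1}[g_kx_k]=k\nabla\mathcal E(w_{k-1})-(k-1)\nabla\mathcal E(w_{k-2})+\mathbb E_{k-1}[\tau_kx_k],$$
where the middle term is absent for $k=1$. Summing gives $\theta_k=-\gamma(k\nabla\mathcal E(w_{k-1})+M_k+B_k)$. Hence $\theta_k-w_{k-1}=-\gamma(\nabla F_k(w_{k-1})+B_k)$, which is (3). ∎

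### B.2 Proof of Proposition 2.2

We take $c\le1/4$, so that Proposition 2.1 applies and $\gamma\le1/4$.

**Step 1: A short description of the margins.** Let $\tilde w_0=0$. For $k=1,\dots,n$, let $j_k$ be $\langle x_k,w_{k-1}-\tilde w_{k-1}\rangle$ rounded toward zero to an integer, and set
$$\tilde m_k=\langle x_k,\tilde w_{k-1}\rangle+j_k,\qquad\tilde w_k=\frac k{k+1}(\tilde w_{k-1}+j_kx_k).$$
Then $|\tilde m_k-m_k|\le1$. Every $\tilde m_k$ is a function of the features $x_{1:n}$ and the message $\Pi=(j_1,\dots,j_n)$.

The error $\nu_k=w_k-\tilde w_k$ satisfies
$$\nu_k=\frac k{k+1}(\nu_{k-1}-j_kx_k)+\frac{\theta_k}{k+1},\qquad j_k\langle x_k,\nu_{k-1}\rangle\ge j_k^2.$$
By convexity of the squared norm, $\|\nu_k\|^2\le\|\nu_{k-1}\|^2-j_k^2+\|\theta_k\|^2/(k+1)$. Since $\nu_0=0$,
$$\sum_k|j_k|\le\sum_kj_k^2\le\sum_k\frac{\|\theta_k\|^2}{k+1}.$$
The Shannon entropy of $\Pi$ is at most its cross-entropy against the product of the laws $Q(j)=\frac{n-1}{n+1}n^{-|j|}$ on $\mathbb Z$. Therefore
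$$\mathrm{Ent}(\Pi)\le n\log\frac{n+1}{n-1}+\log n\cdot\mathbb E\sum_k|j_k|\le3W.$$

**Step 2: Revealing the description in advance.** Let $\mathcal G_k$ be the $\sigma$-field generated by $(x_{1:n},\Pi,y_{1:k})$. Define
$$p_k'=\mathbb P(y_k=1\mid\mathcal G_{k-1}),\qquad S_k=\mathrm{kl}(p_k',p_k)+\mathrm{kl}(p_k,q_k).$$
Since $p_k=\mathbb P(y_k=1\mid x_{1:n},y_{1:k-1})$, the chain rule for mutual information gives
$$\sum_k\mathbb E\,\mathrm{kl}(p_k',p_k)=I(\Pi;y_{1:n}\mid x_{1:n})\le\mathrm{Ent}(\Pi).$$
Also $\mathbb E\,\mathrm{kl}(p_k,q_k)=e_{k-1}$. Consequently
$$\sum_k\mathbb ES_k\le4W,\qquad D(p_k,q_k)^2\le S_k,\qquad D(p_k',q_k)^2\le2S_k.\tag{8}$$

Set $\tilde h_k=v(p_k)$ if $|\tilde m_k-\eta(x_k)|\le2$, and $\tilde h_k=\sigma'(\tilde m_k)$ otherwise. These numbers are $\mathcal G_0$-measurable. In the first case $|m_k-\eta(x_k)|\le3$, and in the second $|m_k-\eta(x_k)|>1$. In both cases, Lemma A.1(a,b) and $|\sigma''|\le\sigma'$ give
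$$h_k\le e^3\tilde h_k,\qquad(h_k-\tilde h_k)^2\le Ch_kS_k.\tag{9}$$

The variables $\zeta_k=p_k'-y_k$ are martingale differences for $(\mathcal G_k)$, with conditional variance $v(p_k')$. Let $\chi_k=\mathbf 1\{v(p_k')\le4h_k\}$, which is $\mathcal G_{k-1}$-measurable. Lemma A.1(a) gives $v(p_k')\le2h_k+4S_k$, so
$$\chi_kv(p_k')\le4e^3\tilde h_k,\qquad(1-\chi_k)v(p_k')\le8S_k.\tag{10}$$

**Step 3: A reference recursion with known curvature.** Let $o_0=0$ and
$$b_k=\langle x_k,o_{k-1}\rangle,\qquad o_k=\frac k{k+1}\big(o_{k-1}-\gamma(\tilde h_kb_k+\chi_k\zeta_k)x_k\big).$$
We will clip $b_k$ at the end of the proof. For fixed $k$, unrolling the recursion gives $b_k=-\gamma\sum_{j<k}\chi_j\zeta_j\langle x_j,\xi_j\rangle$, where
$$\xi_{k-1}=\frac{k-1}kx_k,\qquad\xi_{j-1}=\frac{j-1}j(I-\gamma\tilde h_jx_j\otimes x_j)\xi_j.$$
The vectors $\xi_j$ are $\mathcal G_0$-measurable, so this is a sum of martingale differences. They also satisfy $\|\xi_{j-1}\|^2\le\|\xi_j\|^2-\gamma\tilde h_j\langle x_j,\xi_j\rangle^2$. Hence $\|\xi_j\|\le1$ and $\gamma\sum_j\tilde h_j\langle x_j,\xi_j\rangle^2\le1$.

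The differences are thus bounded by $\gamma$, and by (10) their conditional variances sum to at most $4e^3\gamma$. For small enough $c$, Freedman's inequality yields
$$\mathbb E\,b_k^4\le C\gamma^2,\qquad\mathbb P(|b_k|>1)\le2n^{-4}.\tag{11}$$

**Step 4: Energy of the difference.** Let $s_k=a_k-b_k$. Then
$$u_k-o_k=\frac k{k+1}(u_{k-1}-o_{k-1}-\gamma t_kx_k),$$
where
$$t_k=h_ks_k+(q_k-p_k')+(h_k-\tilde h_k)b_k+(1-\chi_k)\zeta_k.$$
Expanding the squared norm and summing gives $\sum_kt_ks_k\le\frac\gamma2\sum_kt_k^2$. Since $s_k$ is $\mathcal G_{k-1}$-measurable, $\mathbb E[(1-\chi_k)\zeta_ks_k]=0$. Therefore
$$\sum_k\mathbb E\,h_ks_k^2\le\sum_k\mathbb E\Big[(\tilde h_k-h_k)b_ks_k+\frac\gamma2t_k^2+(p_k'-p_k)s_k+(p_k-q_k)s_k\Big].\tag{12}$$

**Step 5: Bounding the four terms.** The variables $a_k,b_k,s_k,t_k$ are deterministically $O(n)$. By (11), the events $\{|b_k|>1\}$ contribute $O(1)$ in total to each expectation below. In the pointwise estimates we may therefore assume $|b_k|\le1$.

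*First term.* By (9) and Young's inequality, it is at most $\frac18h_ks_k^2+CS_k$.

*Second term.* We have
$$\mathbb Et_k^2\le4\,\mathbb E\big[h_k^2s_k^2+(q_k-p_k')^2+(h_k-\tilde h_k)^2b_k^2+(1-\chi_k)v(p_k')\big].$$
By (8)–(10), $h_k\le1/4$ and $\gamma\le1/4$, this term contributes at most $\mathbb E[\frac18h_ks_k^2+CS_k]$.

*Third term.* Let $\bar a_k$ be the projection of $a_k$ onto $[-1,1]$. The variable $a_k-\bar a_k$ is a function of $(x_{1:n},y_{1:k-1})$, and $p_k'-p_k$ has mean zero given these variables. Thus
$$\mathbb E[(p_k'-p_k)s_k]=\mathbb E[(p_k'-p_k)(\bar a_k-b_k)].$$
Now $|\bar a_k-b_k|\le\min\{2,|s_k|\}$. Comparing both $p_k'$ and $p_k$ with $q_k$, Lemma A.1(a) and (8) give $|p_k'-p_k|\le5\sqrt{h_kS_k}+3S_k$. The product is at most
$$5\sqrt{h_kS_k}\,|s_k|+6S_k\le\tfrac18h_ks_k^2+CS_k.$$

*Fourth term.* On $\{|m_k-\eta(x_k)|\le1\}$, Lemma A.1(b) bounds it by $\frac18h_ks_k^2+CS_k$. For the complement, define
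$$\ell_x(m)=(\sigma(m)-p(x))\,\mathbf 1\{|m-\eta(x)|>1\},\qquad\Gamma_x(m)=\int_{\eta(x)}^m\ell_x(t)\,dt.$$
The remaining part of the fourth term is $\ell_{x_k}(m_k)b_k-\ell_{x_k}(m_k)a_k$. Its first summand is at most $5S_k$ by Lemma A.1(b).

For the second summand, observe that $\ell_x$ is nondecreasing, so $\Gamma_x$ is convex. Moreover $0\le\Gamma_x(m)\le\mathrm{kl}(p(x),\sigma(m))$, including when $\eta(x)=\pm\infty$. Let $P_j=\mathbb E\,\Gamma_x(\langle x,w_j\rangle)\in[0,e_j]$, with $x$ independent of the sample. For $k\ge2$ we have $a_k=(k-1)\langle x_k,w_{k-1}-w_{k-2}\rangle$, and $x_k$ is independent of both averages. Since $a_1=0$, convexity gives
$$-\sum_{k=1}^n\mathbb E[\ell_{x_k}(m_k)a_k]\le-\sum_{k=2}^n(k-1)(P_{k-1}-P_{k-2})=\sum_{j=0}^{n-2}P_j-(n-1)P_{n-1}\le W.$$

**Step 6: Conclusion.** Insert these bounds into (12) and use (8):
$$\sum_k\mathbb E\,h_ks_k^2\le\frac12\sum_k\mathbb E\,h_ks_k^2+CW.$$
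Finally, replace each $b_k$ by its projection onto $[-1,1]$. By (11), this changes the sum by $O(1)$, and it does not increase $\mathbb E\,b_k^4$. ∎

## C Proofs of Section 3

**Summary of Appendix C.** Appendix C.1 applies a descent argument to (3) and then bounds $W$. Appendix C.2 evaluates the resulting inequality and proves the lower bound.

### C.1 Proof of Theorem 3.1

Fix $\delta\in(0,1/32]$, and let $C_\delta$ denote constants depending only on $\delta$. Throughout, $\gamma\log n$ is sufficiently small in terms of $\delta$. Write
$$e_*=\mathcal E(\theta),\quad\Delta_k=w_k-\theta,\quad X_k=\frac{\mathbb E\|\Delta_k\|^2}\gamma,\quad\phi_k=\mathbb E[F_k(w_k)-F_k(\theta)].$$
We repeatedly use Young's inequality in the form
$$|\langle\xi,\Delta_k\rangle|\le\frac{\|\Delta_k\|^2}{40\gamma}+10\gamma\|\xi\|^2.\tag{13}$$

**Step 1: Splitting the noise.** With $\bar a_k$ the projection of $a_k$ onto $[-1,1]$, write $g_k=g_k'+g_k''$, where
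$$g_k'=p_k-y_k+v(p_k)\bar a_k,\qquad g_k''=q_k-p_k+(h_k-v(p_k))\bar a_k+h_k(a_k-\bar a_k).$$
Both parts are adapted to the original filtration. Let $M_k=M_k'+M_k''$ be the corresponding martingales. The increments of $M'$ have norm at most $3$ and conditional covariance at most $2H$.

Let $b_k$ be given by Proposition 2.2. These variables need not be adapted, and we use them only in pointwise bounds. Since $|b_k|\le1$, we have $|a_k-\bar a_k|\le|a_k-b_k|$. By Lemma A.1(a),
$$|g_k''|\le2\sqrt{\mathrm{kl}(p_k,q_k)}+h_k|a_k-b_k|.$$
Thus $\mathbb E\|M_k''\|^2\le\sum_j\mathbb E(g_j'')^2\le CW$.

To bound $B_k$, put $Y_j=(h_ja_j^2-b_j^2/2)_+$. Then $Y_j\le h_ja_j^2$ and $Y_j\le2h_j(a_j-b_j)^2$. Cauchy–Schwarz and Proposition 2.1 give
$$\Big(\sum_j\frac{Y_j}j\Big)^2\le\sum_j\frac{Y_j}{j^2}\sum_jY_j\le2\sum_jh_j(a_j-b_j)^2.$$
Also $\|\sum_jb_j^2/j\|_{L^2}\le C\gamma\log n\le C$. Hence $\mathbb E(\sum_j|\tau_j|)^2\le CW$. The vector $B_k$ differs from $\sum_{j\le k}\tau_jx_j$ by a martingale whose second moment is at most $\sum_j\mathbb E\tau_j^2$. We conclude that
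$$\mathbb E\|M_k''\|^2+\mathbb E\|B_k\|^2\le CW\qquad(k\le n).\tag{14}$$

**Step 2: The stochastic term.** Fix $1\le k\le n$. Let $A=kH+I/\gamma$ and $z=A^{-1}M_k'$. Then
$$\mathbb E\langle z,Az\rangle\le2k\operatorname{tr}(A^{-1}H)\le2\,\mathrm{df}(\lambda).$$
For each fixed $x$ with $\|x\|\le1$, the variable $\langle x,z\rangle$ is a sum of martingale differences bounded by $3\gamma$. Their conditional variances sum to at most $2k\langle A^{-1}x,HA^{-1}x\rangle\le2\gamma$. By Freedman's inequality, $\mathbb P(|\langle x,z\rangle|>\delta)\le2n^{-4}$.

Now let $x$ be an independent feature vector, so that
$$\langle M_k',\Delta_k\rangle=\langle z/\gamma,\Delta_k\rangle+k\,\mathbb E_x\big[v(p(x))\langle x,z\rangle\langle x,\Delta_k\rangle\big].$$
By Lemma A.1(c), the part of the last term with $|\langle x,z\rangle|\le\delta$ has absolute value at most
$$2\delta k(\mathcal E(w_k)+e_*)+k\langle z,Hz\rangle/\delta.$$
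The other part equals $\langle\xi,\Delta_k\rangle$ for a vector with $\|\xi\|\le3n^2\,\mathbb P_x(|\langle x,z\rangle|>\delta)$. Fubini's theorem gives $\mathbb E\|\xi\|^2\le18$. Applying (13) to $z/\gamma$, $\xi$ and $M_k''$, we obtain
$$\mathbb E|\langle M_k,\Delta_k\rangle|\le\tfrac3{40}X_k+2\delta k(e_k+e_*)+C_\delta(\mathrm{df}(\lambda)+1+\gamma W).\tag{15}$$

**Step 3: The bias term.** Let $(\beta_k)$ be either of the sequences
$$\beta_k=\frac{\|\theta\|^2}\gamma,\qquad\beta_k=\frac{1+\|\theta\|}\gamma\langle\theta,(I+\gamma kH)^{-1}\theta\rangle.$$
We claim that
$$\mathbb E|\langle\theta/\gamma,\Delta_k\rangle|\le\tfrac1{40}X_k+2\delta k(e_k+e_*)+C_\delta\beta_k.\tag{16}$$
For the first sequence this follows from (13).

For the second, put $t=\delta/(1+\|\theta\|)$ and $z'=(I+t\gamma kH)^{-1}\theta$. Then $\theta/\gamma=z'/\gamma+kH(tz')$ and $|\langle x,tz'\rangle|\le\delta$. Use (13) on the first summand and Lemma A.1(c) on the second. The resulting error is
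$$\frac{10\|z'\|^2}\gamma+\frac{kt^2}\delta\langle z',Hz'\rangle\le\frac{10}\gamma\langle\theta,(I+t\gamma kH)^{-1}\theta\rangle\le\frac{10}\delta\beta_k,$$
which proves (16).

By the definition of $F_k$,
$$\phi_k=k(e_k-e_*)+\mathbb E\langle M_k+\theta/\gamma,\Delta_k\rangle+X_k/2.$$
Combining this with (15) and (16) gives
$$(1-4\delta)k(e_k-e_*)+\tfrac25X_k\le\phi_k+T_k,\tag{17}$$
where
$$T_k=8\delta ne_*+C_\delta\big(\beta_k+\mathrm{df}(\lambda)+1+\gamma W\big).$$
By (14), we may fix this $C_\delta\ge1$ so that $\gamma\mathbb E\|B_k\|^2/\delta\le T_k$ as well. For both choices of $\beta_k$, the sequence $T_k$ is nonincreasing and $kT_k$ is nondecreasing.

**Step 4: Descent.** Let $G_k=\nabla F_k(w_{k-1})$. Since $M$ is a martingale,
$$\psi_k:=\mathbb E[F_k(w_{k-1})-F_k(\theta)]=\phi_{k-1}+e_{k-1}-e_*.$$
The function $F_k$ is $(k/4+1/\gamma)$-smooth. The product of this constant and the step length in (3) is at most $\gamma/4+1/(k+1)\le1$. The descent lemma and $2|\langle G_k,B_k\rangle|\le\delta\|G_k\|^2+\|B_k\|^2/\delta$ therefore give, for $\gamma\le4\delta$,
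$$\phi_k\le\psi_k-\frac{\gamma\omega_k}{k+1}\mathbb E\|G_k\|^2+\frac{T_k}{k+1},\qquad\omega_k=1-\delta-\frac1{2(k+1)}\in[\tfrac12,1].\tag{18}$$

Strong convexity gives $\mathbb E\langle G_k,\Delta_{k-1}\rangle\ge\psi_k+X_{k-1}/2$. Expanding $\|\gamma G_k-\frac65\Delta_{k-1}\|^2\ge0$ then yields
$$\gamma\mathbb E\|G_k\|^2\ge\tfrac{12}5\psi_k-\tfrac6{25}X_{k-1}.$$
With $\pi_k=1-\frac{12\omega_k}{5(k+1)}$, it follows that
$$\phi_k\le\pi_k(\phi_{k-1}+e_{k-1}-e_*)+\frac{6X_{k-1}}{25(k+1)}+\frac{T_k}{k+1}.$$

For $k\ge2$ we have $\frac{3(k-1)}{5(k+1)}\le\pi_k\le1$. Bound $e_{k-1}-e_*$ by (17). The total coefficient of $X_{k-1}$ is then nonpositive, and we are left with
$$\phi_k\le\pi_k\Big(1+\frac1{(1-4\delta)(k-1)}\Big)\phi_{k-1}+\frac{CT_{k-1}}k.$$
Since $\frac{12}5\cdot\frac{31}{32}-\frac87>\frac98$, the coefficient of $\phi_{k-1}$ lies between $0$ and $\exp(-\frac9{8k}+\frac C{k^2})$. Also $\phi_0\le0$ and $e_0\le\log2$, so (18) gives $\phi_1\le2T_1$. Iterating, and using $T_j\le kT_k/j$ for $j\le k$, we find
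$$\phi_k\le Ck^{-9/8}\sum_{j=1}^kj^{1/8}T_j\le CT_k.$$
By (17), for $1\le k\le n$,
$$k(e_k-e_*)\le CT_k,\qquad X_k\le C(T_k+ne_*),\qquad-\phi_k\le T_k+ne_*.\tag{19}$$
The constants $C$ here do not depend on $\delta$.

**Step 5: Bounding $W$.** Take $\beta_k=\|\theta\|^2/\gamma$. Then $T_k=T$ does not depend on $k$. Put $U=T+ne_*$. By (19), $\sum_{k<n}e_k\le CU\log n$. Summing (18) gives
$$\sum_{k=1}^n\frac{\gamma\,\mathbb E\|G_k\|^2}{2(k+1)}\le\phi_0-\phi_n+\sum_{k<n}e_k+\sum_{k=1}^n\frac T{k+1}\le CU\log n.$$
Since $\theta_k=\theta+\Delta_{k-1}-\gamma(G_k+B_k)$ and $\Delta_0=-\theta$, these bounds imply
$$\sum_{k=1}^n\frac{\mathbb E\|\theta_k\|^2}{k+1}\le C\gamma U\log n\le CU.$$
Thus (4) gives $W\le CU\log n$, and so
$$\gamma W\le C_\delta\,\gamma\log n\,\Big(ne_*+\frac{\|\theta\|^2}\gamma+\mathrm{df}(\lambda)+1+\gamma W\Big).$$
As $W$ is finite and $\gamma\log n$ is small, the last summand can be absorbed into the left side:
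$$\gamma W\le C_\delta\big[\gamma\log n\,(ne_*+\mathrm{df}(\lambda)+1)+\|\theta\|^2\log n\big].\tag{20}$$

**Step 6: Conclusion.** The quantity $W$ does not depend on the choice of $\beta_k$. For either choice, (19) and (20) give
$$e_n\le(1+C\delta+C_\delta\gamma\log n)\,e_*+C_\delta\,\frac{\beta_n+\|\theta\|^2\log n+\mathrm{df}(\lambda)+1}n.$$
Choose $\delta$, and then $c$, so that the coefficient of $e_*$ is at most $1+\varepsilon$. The two sequences $\beta_k$ give the two expressions in (5). For the first we use $\|\theta\|^2\log n\le\|\theta\|^2/\gamma$. ∎

### C.2 Proof of Theorem 3.2

In this proof, constants may depend on $\alpha,r,L$. We use Theorem 3.1 with $\varepsilon=1$.

**Step 1: Variance and bias.** Since $H\preceq\Sigma$,
$$\mathrm{df}(\lambda)\le\sum_i\frac{\mu_i}{\mu_i+\lambda}\le C\lambda^{-1/\alpha}.$$

If $r\le1/2$, take $\theta=\sum_{\mu_i\ge\lambda}\eta_i\varphi_i/\sqrt{\mu_i}$. The inequality $\mathrm{kl}(\sigma(s),\sigma(t))\le(s-t)^2/8$ gives
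$$\mathcal E(\theta)+\lambda\|\theta\|^2\le\sum_i\eta_i^2\min\{1,\lambda/\mu_i\}\le L\lambda^{2r}.$$

If $1/2<r\le1$, take $\theta=\sum_i\eta_i\varphi_i/\sqrt{\mu_i}$. Then $\mathcal E(\theta)=0$ and $\|\theta\|^2\le L$. Hence $|\eta(x)|\le\sqrt L$ almost surely, and $H\succeq\sigma'(\sqrt L)\Sigma$. Consequently
$$\lambda^2\langle\theta,(H+\lambda)^{-1}\theta\rangle\le C\lambda^2\sum_i\frac{\eta_i^2}{\mu_i(\mu_i+\lambda)}\le C\lambda^{2r}.$$

In both cases,
$$\mathbb E\,\mathcal E(w_n)\le C\Big(\lambda^{2r}+\frac{\lambda^{-1/\alpha}+\log n}n\Big).$$

**Step 2: Choice of step size.** In part 1, $\lambda=n^{-\alpha/(2\alpha r+1)}$. The condition $r>\frac{\alpha-1}{2\alpha}$ ensures that $\gamma\log n\to0$, so Step 1 applies and gives the stated rate. In part 2, $\lambda=\log n/(cn)$ and $2r\le1-1/\alpha$, so the term $\lambda^{2r}$ dominates.

**Step 3: Lower bound.** We use Assouad's method [18]. Let $x=\varphi_i$ with probability $\mu_i\propto i^{-\alpha}$, and put $N=\lfloor n^{1/(2\alpha r+1)}\rfloor$. In the range of part 1, $n\mu_N\ge1$ for large $n$. Set $\eta(\varphi_i)=\pm a/\sqrt{n\mu_i}$ for $i\le N$, and $\eta(\varphi_i)=0$ otherwise. The source sum is $a^2n^{-1}\sum_{i\le N}\mu_i^{-2r}\le Ca^2$. For a small constant $a\le1$, all these distributions therefore lie in $\mathcal P(\alpha,r,L)$.

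Two sign vectors that differ in one coordinate give sample laws with divergence at most $a^2/2$, and hence total variation distance at most $1/2$. Under uniformly random signs, any estimator $\hat p$ therefore gets the sign of $p(\varphi_i)-1/2$ wrong with probability at least $1/4$, for each $i\le N$. By Pinsker's inequality, each such error adds at least
$$2\mu_i\big(\sigma(a/\sqrt{n\mu_i})-\tfrac12\big)^2\ge\frac{2\sigma'(1)^2a^2}n$$
to the excess risk. The worst-case expected excess risk is thus at least a constant times $N/n\asymp n^{-2\alpha r/(2\alpha r+1)}$. ∎
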